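# Can Offline Reinforcement Learning Filter Out Exogenous Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in Exogenous Block MDPs, where a small controllable state is observed together with time-correlated noise. Existing offline guarantees for this model assume that the policy which collected the data ignores the noise. We show that good coverage cannot replace this assumption, and we determine the cost of dropping it. With horizon $H$ and all other parameters polynomial in $H$, the minimax number of episodes is $\exp(\widetilde\Theta(H))$ if the behavior policy's action probabilities are not logged, and $\exp(\widetilde\Theta(\sqrt H))$ if they are. Both lower bounds hold with complete trajectories, all-policy concentrability, a known latent MDP and only two candidate decoders. On the positive side, we give a reweighting that exactly removes the dependence between state and noise. It yields polynomial sample complexity whenever a quantity we call the *decoupling coefficient* is bounded.

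## 1 Introduction

Much of what an agent observes is beyond its control and irrelevant to its task. A driver sees the road, but also billboards and moving foliage. The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022) models this situation. Each observation combines the state of a small latent MDP with the state of an arbitrarily large, uncontrolled Markov chain. The learner has a class of decoders, one of which extracts the latent state. Its sample complexity should not depend on the size of the noise process.

Several methods learn in this model from previously collected data (Lamb et al., 2023; Islam et al., 2023; Levine et al., 2025). Their guarantees require an *exo-free* behavior policy, whose actions do not depend on the noise. In effect, whoever collected the data must already have solved the filtering problem. A distracted driver violates the assumption, as does an agent with an imperfect representation.

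One might expect coverage to be enough. The noise affects neither rewards nor latent transitions, so data that visit every state and action seem to contain everything relevant. To our knowledge, the following question has been open:

> *Are Ex-BMDPs efficiently learnable from exploratory trajectories when the behavior policy reacts to the noise?*

We answer it using an idea from the work of Jia et al. (2023) on agnostic RL. They separate *width*, the number of states reachable once the environment's randomness is fixed, from what a single trajectory reveals. Their hard instance consists of many narrow MDPs, each seen at most once. An Ex-BMDP has the same form, with one narrow MDP for each realization of the noise. Our contributions are as follows.

- **Coverage is not sufficient.** Without logged action probabilities, learning can require $2^{\Omega(H)}$ episodes, even with six latent states and two decoders. With a completely known behavior policy, it can still require $2^{\Omega(\sqrt H)}$ episodes (Section 4).
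- **Both exponents are tight** up to logarithmic factors (Section 5).
- **An additional property restores tractability.** We introduce the decoupling coefficient and give an algorithm whose sample complexity is polynomial in it. The coefficient is small for exo-free behavior. It is also small for every exploratory behavior policy if the latent MDP has constant diameter (Section 6).

## 2 Setup and Motivation

### 2.1 Preliminaries

**Exogenous Block MDPs.** The *latent MDP* has layers $\mathcal S_1,\dots,\mathcal S_H$ of size at most $S$, a set of $A\ge2$ actions, an initial distribution, and transition kernels $T_h$. We discard unreachable states. Rewards $r_h=R_h(s_h,a_h)$ are nonnegative and sum to at most one in every episode.

The *noise* $\xi_1,\dots,\xi_H$ is a finite Markov chain that evolves independently of the latent transitions and actions. The learner observes $x_h\sim q_h(\cdot\mid s_h,\xi_h)$. These distributions have disjoint finite supports, so the observations form an MDP. The learner knows a finite class $\Phi$ containing a decoder $\phi^\star$ with $\phi^\star(x_h)=s_h$.

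We write $J(\pi)$ for the expected return of a policy and $d^\pi_h(x,a)$ for its occupancy measure. The optimal value function $V^\star$ and some deterministic optimal policy $\pi^\star$ depend on $x$ only through $\phi^\star(x)$. The *suboptimality* of $\pi$ is $J(\pi^\star)-J(\pi)$.

**Models of data access.** The learner receives $n$ independent episodes of a Markov behavior policy $\mu(a\mid x)$.

- In the **unlogged** model it sees $(x_h,a_h,r_h)_{h\le H}$.
- In the **logged** model it also sees the action probabilities, or *propensities*, $\mu(\cdot\mid x_h)$.

### 2.2 Offline Learning under Coverage

Throughout, we assume *all-policy concentrability* with a known constant $C$:
$$d_h^\pi(x,a)\le C\,d_h^\mu(x,a)\qquad\text{for all }\pi,h,x,a. \tag{1}$$
Apply (1) to the policy that follows $\mu$ and then plays $a$. This gives $\mu(a\mid x)\ge1/C$ at every reachable $x$.

**Known results.** If $\mu$ is exo-free, the density ratio of any latent policy to $\mu$ is a function of the latent state and action. Values and density ratios are then both realizable, and existing methods apply (Zhan et al., 2022; Uehara et al., 2023). With a simulator, general Ex-BMDPs are learnable from polynomially many samples (Mhammedi et al., 2024).

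For general $\mu$, the density ratios are unrestricted functions of the noise. Known offline lower bounds (Foster et al., 2022; Jia et al., 2024) do not settle this case, since their learners are not given a small class that decodes the latent state.

## 3 Contexts and Width

Following the derandomization viewpoint of Jia et al. (2023), we draw the environment's observation randomness in advance. Sample $\xi_{1:H}$, and then sample $G_h(s)\sim q_h(\cdot\mid s,\xi_h)$ for every $h$ and $s$. We call $\omega=(\xi,G)$ the *context*. Given $\omega$, the environment is the latent MDP with each state $s$ renamed $G_h(s)$, so it has width at most $S$.

**Lemma 1.** *If $\mathbb P^\mu(s_h=s,a_h=a\mid\omega)\ge1/C$ for all $\omega,h,s,a$, then (1) holds.*

*Proof.* For $s=\phi^\star(x)$, we have $d_h^\pi(x,a)\le\mathbb P(G_h(s)=x)\le C\,d_h^\mu(x,a)$. ∎

Under an exo-free policy, $s_h$ is independent of $\omega$. Under other policies, different latent states occur with different mixtures of contexts. Coverage limits this distortion, but the learner sees only one path through each context and may be unable to measure it.

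## 4 Coverage Is Not Sufficient

In the next two theorems, all instances in a family share one latent MDP, which the learner knows. They also share an observation space and a class $\Phi=\{\phi_1,\phi_2\}$. Identifying the true decoder would therefore reveal an optimal policy.

**Theorem 1 (Lower bound without propensities).** *For every sufficiently large $H$, there is such a family with $S=6$, $A=2$ and $C=O(H^4)$ for which the following holds. In the unlogged model, any learner with expected suboptimality at most $1/64$ on every instance needs $\Omega(2^{H/2})$ episodes.*

**Theorem 2 (Lower bound with a known behavior policy).** *For every sufficiently large $H$, there is such a family with $S=O(H^{3/2})$, $A=2$ and $C=O(H^7)$ in which all instances have the same known behavior policy. Any learner with expected suboptimality at most $1/64$ on every instance needs $2^{\Omega(\sqrt H)}$ episodes.*

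In particular, offline policy optimization can be intractable with full trajectories, a known exploratory behavior policy, and two candidates for $Q^\star$. These instances are easy online, since one can run both candidate policies.

**Proof sketch.** The latent state is a sign that flips rarely. Each observation displays the sign together with a *shadow*. In one version of the environment the true sign is displayed first, and in the other it is displayed second. The first decision requires knowing which is which.

Initially the shadow is pure noise. At each stage, half of the remaining contexts *merge*, after which the shadow copies the true sign. The final reward distinguishes the two versions only in unmerged contexts, and these are exponentially rare.

Merging would ordinarily expose the shadow, because the shadow moves toward the true sign. The behavior policy conceals this by stopping episodes at rates that depend on the context. With the right rates, the true sign appears to move toward the shadow exactly as often.

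Logged propensities would reveal these rates. For Theorem 2, we replace each stopping decision by a corridor with many lanes. The behavior policy tends to continue in open lanes and to stop in closed ones. Survival depends on how many lanes are open, but a trajectory inspects too few lanes to tell. At least one lane is always open, which preserves coverage. Appendix B contains both proofs.

## 5 Matching Upper Bounds

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\Lambda=\log(|\Phi|/\delta)+S\log(A/\varepsilon)$. Under (1), an $\varepsilon$-optimal policy can be learned with probability at least $1-\delta$ from*
$$(2C)^{O(H)}\,\frac{\Lambda}{\varepsilon^2}\ \text{ unlogged episodes},\qquad\text{or}\qquad(2C)^{O(\sqrt H)}\,\frac{\Lambda}{\varepsilon^2}\ \text{ logged episodes}.$$

The algorithm tests Bellman equations over blocks of $\ell$ layers. Importance sampling within a block costs $C^{O(\ell)}$, and errors grow by $(2C)^{O(H/\ell)}$ across blocks. Logged propensities allow $\ell\approx\sqrt H$. Without them we take $\ell=1$. The proof is in Appendix C.

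Together, Theorems 1–3 determine the logarithm of the minimax sample complexity up to a factor $O(\log H)$, when the other parameters are bounded by a sufficiently large polynomial in $H$.

## 6 Statistically Efficient Learning from Logged Data

We now give a condition under which the distortion of contexts can be undone cheaply. Write $(T_tu)(s,a)=\sum_{s'}T_t(s'\mid s,a)u(s')$. Let $p(z)$ be the largest probability with which any policy reaches the latent state $z$.

**Definition 1 (Potential).** A *potential* for $z\in\mathcal S_h$ is a sequence of functions $u_t:\mathcal S_t\to[0,\infty)$, for $t\le h$, such that:

- $u_h$ is the indicator of $z$, and $\mathbb E\,u_1(s_1)>0$;
- for $t<h$, if $u_t(s)>0$ then $(T_tu_{t+1})(s,a)>0$ for some action $a$.

Its *weight*, with the convention $0/0=0$, is
$$W^u=\frac{u_1(s_1)}{\mathbb E\,u_1(s_1)}\prod_{t<h}\frac{u_{t+1}(s_{t+1})}{\sum_a\mu(a\mid x_t)\,(T_tu_{t+1})(s_t,a)}. \tag{2}$$

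**Lemma 2 (Exact decoupling).** *The weight $W^u$ vanishes unless $s_h=z$, and $\mathbb E^\mu[W^u\mid\omega]=1$ for every context $\omega$.*

Thus the reweighted visits to $z$ carry exactly the original distribution of contexts, however $\mu$ reacts to the noise.

**Definition 2 (Decoupling coefficient).** The decoupling coefficient is at most $K\ge1$ if every latent state $z$ has a potential with $p(z)W^u\le K$ almost surely under $\mu$.

The following examples are verified in Appendix D.

- **Exo-free behavior.** Here $K\le C$.
- **Small latent diameter.** Suppose that for $h>D$, each $z\in\mathcal S_h$ can be reached from every state of layer $h-D$ with probability at least $p(z)/c$, where $c\ge1$. Then $K\le cC^D$ for *every* behavior policy satisfying (1).
- **The instances of Theorem 1.** Here $K=O(H^4)$.

**Theorem 4.** *Suppose that (1) holds and the decoupling coefficient is at most a known $K$. In the logged model, the algorithm below returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using*
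$$\mathrm{poly}(S,A,H)\cdot\frac{K^2C^2}{\varepsilon^6}\log\frac{KC|\Phi|}{\varepsilon\delta}\quad\text{episodes}.$$

The learner needs to know neither the latent MDP nor the potentials. By the third example, logging propensities reduces the cost of the instances in Theorem 1 from exponential to polynomial.

### 6.1 Algorithm and Proof Ideas

Set $\lambda=\varepsilon/(2H\log A)$ and $\eta=\lambda\varepsilon^2/(8H)$. A *candidate* has the form $f_h(x,a)=Q_h(\phi(x),a)$, with $\phi\in\Phi$ and a table $Q$ taking values in $[0,1]$. Define
$$V_h^f(x)=\lambda\log\frac1A\sum_ae^{f_h(x,a)/\lambda},\qquad \pi^f_h(a\mid x)\propto e^{f_h(x,a)/\lambda},$$
with $V^f_{H+1}=0$. The residual of $f$ is $e_h^f=f_h(x_h,a_h)-r_h-V^f_{h+1}(x_{h+1})$.

A *test* at layer $h$ is a function
$$w=\min\Big\{KC,\ \frac{\sum_z\zeta(z,a_h)\,W^{u^z}}{\mu(a_h\mid x_h)}\Big\}.$$
Here $\zeta$ is any table with values in $[0,1]$. The weights are computed by (2) from any decoder in $\Phi$, any latent dynamics, and any potentials $u^z$. A weight is set to zero if one of its denominators vanishes.

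> **Algorithm.**
> 1. Keep the candidates whose empirical means satisfy $|\widehat{\mathbb E}[w\,e_h^f]|\le\eta$ for every layer and test.
> 2. Return $\pi^f$ for a remaining candidate that minimizes $\widehat{\mathbb E}[V_1^f(x_1)]$.

The true regularized value function passes every test, including tests built from incorrect decoders. By Lemma 2, one test reproduces the occupancy of the regularized optimal policy. Passing that test forces the output to be close to this policy in relative entropy.

## 7 Conclusion and Discussion

Exploratory data and a realizable decoder class do not make offline RL tractable under exogenous noise. The exo-free assumption can be relaxed to a bound on the decoupling coefficient when propensities are logged, but it cannot simply be removed. Three questions remain.

- *Smaller parameters.* Our lower bounds use $C=\mathrm{poly}(H)$, and Theorem 2 uses a growing latent space. We do not determine the rates for constant $C$, or for logged data with constant $S$.
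- *Online exploration.* By Theorem 4, it suffices to find an exploratory policy with a small decoupling coefficient. We do not know how to find one with polynomially many episodes.
- *Computation.* Both of our algorithms search over large classes, and we make no claim of computational efficiency.

## Appendix A: Detailed Comparison to Related Work

**Exogenous noise.** Efroni et al. (2022) give an online algorithm for nearly deterministic latent dynamics. Xie et al. (2023) show that every Ex-BMDP has small coverability. Misra et al. (2024) prove an exponential lower bound for pretraining from videos, where actions are missing. Our learners see all actions and rewards.

**Offline lower bounds.** The closest results are those of Foster et al. (2022), for learning from independent transitions, and Jia et al. (2024), for policy evaluation from trajectories. Both assume realizable values and concentrability. Both exploit a hidden mismatch between the data and the target distribution, as we do. Liu et al. (2026) prove lower bounds under partial coverage. Our instances meet a stronger representation condition: one of two known decoders gives an exact, known latent MDP, and everything else is exogenous.

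**Sources of the lower-bound techniques.** The use of many narrow, randomly labeled environments that are never revisited comes from Jia et al. (2023), who build on Sekhari et al. (2021). Lemma 5 is a variant of the dual polynomial for OR (Špalek, 2008). The symmetric merging process and the corridor are the new ingredients. That known propensities can matter in high dimensions goes back at least to Robins and Ritov (1997).

**Sources of the upper-bound techniques.** Theorem 3 combines pairwise tests in the style of Xie and Jiang (2021) with the block tradeoff that Li (2026) uses for reset access. Formula (2) is a change of measure of Doob type, familiar from twisted particle filters (Guarniero et al., 2017). We use it to remove dependence on the context. Extracting a policy from realizable values and density ratios, through gaps or regularization, follows Zhan et al. (2022), Chen and Jiang (2022), and Uehara et al. (2023).

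## Appendix B: Proofs for Section 4

Fix an integer $B\ge2$, and set $\rho=1/(4B)$ and $\kappa=\rho/(1-\rho)$. We construct instances for particular horizons. Other horizons are handled by appending idle layers.

### B.1 Construction of the Latent MDP

There are $B$ stages of two layers each. They are followed by a final layer, which we treat as the first layer of stage $B+1$.

The first layer of a stage contains the *signs* $\sigma\in\{+1,-1\}$. The second contains the four *pairs* $(\sigma,\sigma')$. Every layer also contains a state **wait**, and every layer after the first contains an absorbing state **out**. The initial state is wait with probability $1/2$ and each sign with probability $1/4$.

The two actions are **go** and **stop**.

- From a sign $\sigma$, go leads to $(\sigma,\sigma')$, where $\sigma'=-\sigma$ with probability $\rho$ and $\sigma'=\sigma$ otherwise.
- From a pair $(\sigma,\sigma')$, go leads to the sign $\sigma'$.
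- From a sign or pair, stop leads to out.
- From wait in the second layer of a stage, go leads to a uniform sign. In all other cases, wait leads to wait.

Stopping at a sign in layer 1 pays $1/2$. The sign $+1$ in the final layer pays $1$. All other rewards are zero.

At an initial sign $\sigma$, the optimal value of go is $(1+\sigma\gamma)/2$, where $\gamma=(1-2\rho)^B\ge1/2$. So go is optimal at $+1$, stop is optimal at $-1$, and the wrong first action loses at least $1/4$.

### B.2 Construction of the Observations and the Base Process

A *seed* consists of a uniform sign $\beta_1$ and independent symbols $\theta_1,\dots,\theta_B$ with
$$\mathbb P(\theta_m=\text{merge})=\tfrac12,\qquad\mathbb P(\theta_m=\text{flip})=\tfrac\rho2,\qquad\mathbb P(\theta_m=\text{keep})=\tfrac{1-\rho}2.$$
Set $\beta_{m+1}=-\beta_m$ if $\theta_m=\text{flip}$, and $\beta_{m+1}=\beta_m$ otherwise. Stage $m$ is *merged* if one of $\theta_1,\dots,\theta_{m-1}$ is merge. Otherwise it is *split*.

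**Shadows.** The seed assigns a shadow $\tilde s$ to each latent state $s$. We set $\tilde s=s$ for wait, for out, and throughout merged stages. In a split stage $m$:

- a sign has shadow $\beta_m$;
- a pair $(\sigma,\sigma')$ has shadow $(\beta_m,\sigma')$ if $\theta_m=\text{merge}$, and $(\beta_m,\beta_{m+1})$ otherwise.

**Views.** In *version 1*, the view of $s$ is $(s,\tilde s)$. In *version 2*, it is $(\tilde s,s)$. At signs and pairs, the view also carries a flag saying whether the current stage is merged. We call the exchange of the two entries the *swap*.

**Acceptance rates.** Each sign or pair in stages $1,\dots,B$ has a rate $w$. It equals one except in a split stage $m$ with $\sigma\ne\beta_m$, in the following cases:

| State | Condition | Rate $w$ |
|---|---|---|
| sign $\sigma$ | $\theta_m=\text{flip}$ | $1/2$ |
| sign $\sigma$ | $\theta_m=\text{merge}$ | $\rho/(2(1-\kappa))$ |
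| pair $(\sigma,\sigma')$ | $\theta_m=\text{keep}$ and $\sigma'=-\sigma$ | $1/2$ |
| pair $(\sigma,\sigma')$ | $\theta_m=\text{merge}$ and $\sigma'=\sigma$ | $\kappa$ |

All rates lie in $[\rho/2,1]$.

**The base process.** Draw a seed and run the latent MDP as follows. At a sign or pair before the final layer, the outcome is *stop* with probability $1/2$, *accept* with probability $w/2$, and *reject* with probability $(1-w)/2$. Acceptance performs the go transition. The other two outcomes lead to out.

At wait in the second layer of a stage, play go with probability $2\rho$. All remaining actions are uniform. The *record* lists all views, outcomes and actions, but not the rewards.

### B.3 Symmetry

**Lemma 3.** *The law of the record is invariant under the swap.*

*Proof.* The initial view is symmetric, since the initial sign and $\beta_1$ are independent and uniform. A record that has so far stayed at wait is independent of the seed. If it then enters a split stage $m$, the new sign and $\beta_m$ are again independent and uniform. In merged stages and at out, the swap changes nothing.

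It remains to consider a split stage that starts with sign $\sigma$ and shadow $\beta$. The symbol $\theta_m$ is independent of the record so far. We show that the conditional law of the record, up to the first view of the next stage, commutes with the swap. Induction over stages then proves the lemma.

*Case $\sigma=\beta$.* All rates equal one. Given $\theta_m=\text{merge}$, the two signs change together. Given $\theta_m\neq\text{merge}$, they change independently, each with probability $\rho$. Both laws are symmetric.

*Case $\sigma\ne\beta$.* Describe the stage by its outcomes, by which signs change, and by the next flag. The law of this description is the same for both values of $\sigma$. The swap preserves the events "neither changes" and "both change". It exchanges "only the shadow changes" with "only the true sign changes", so we must compare these two events.

Let $k=\rho(1-\rho)/8$. Multiply the probability of $\theta_m$, the probability $w/2$ of the first acceptance, and the probability of the latent transition. The resulting probabilities are:

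| Change | $\theta_m=\text{merge}$ | $\theta_m\neq\text{merge}$ |
|---|---|---|
| only the shadow | $k/(1-\kappa)$ | $k$ |
| only the true sign | $k\kappa/(1-\kappa)$ | $2k$ |

The two rows have the same sum. So the two events are equally likely, and so are their continuations by stop.

The second acceptance multiplies each entry by $w/2$. The rate is $\kappa$ in the upper left entry, $1/2$ in the lower right entry, and one elsewhere. Both rows therefore become
$$\Big(\frac{k\kappa}{2(1-\kappa)},\ \frac k2\Big).$$
Hence acceptance is equally likely in the two rows, jointly with either value of the next flag. Subtracting from the equal row sums shows that rejection is equally likely too. ∎

### B.4 From Symmetry to a Lower Bound

Fix a version $i\in\{1,2\}$ and a table of $N$ seeds. The noise state is a uniform index $j\in[N]$, held constant during the episode. The observation consists of $j$, the layer, and the view under seed $j$. Let $\phi_1$ and $\phi_2$ read the first and second entries of the view. This defines an Ex-BMDP with true decoder $\phi_i$.

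**Lemma 4.** *Suppose that for a random seed, the laws of the views, actions and rewards of one episode in the two versions are within total variation distance $\tau$. Take $N\ge2(1+1/(4\tau))^2$. Then every learner that sees $n\le1/(4\tau)$ such episodes has expected suboptimality greater than $1/64$ for some version and table.*

*Proof.* Draw the table with independent seeds, and run the learner's output for one test episode. With probability at least $3/4$, the $n+1$ indices are distinct. Condition on such indices. The episodes then use independent seeds, and the two laws of the training data are within distance $n\tau\le1/4$.

The first test view is independent of the data and has the same law in both versions. With probability $1/4$, it displays opposite signs. In that case each action is wrong in exactly one version, so the two conditional error probabilities sum to at least $3/4$. Each error costs at least $1/4$.

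The two expected suboptimalities therefore sum to at least
$$\tfrac34\cdot\tfrac14\cdot\tfrac34\cdot\tfrac14>\tfrac1{32}.$$
One of them exceeds $1/64$, and some fixed table attains at least that average. ∎

### B.5 Proof of Theorem 1

Here $H=2B+1$. At each sign or pair before the final layer, let $\mu$ play go with probability $w/2$. Elsewhere it acts as in the base process. For a fixed version and table, this is a Markov policy on observations.

**Indistinguishability.** The views and actions are obtained from the base record by writing accept as go and reject as stop. By Lemma 3, they have the same law in both versions. The two versions assign the same rewards to such a sequence unless it ends at a sign in a split stage. This has probability at most $2^{-B}$, so Lemma 4 applies with $\tau=2^{-B}$.

**Coverage.** Fix any seed.

- Wait has probability at least $\frac12(1-2\rho)^B\ge\frac14$ in every layer.
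- Each sign has probability at least $\rho/4$, either initially or by entry from wait.
- Each pair then has probability at least $(\rho/4)(\rho/4)\rho$.
- Out has probability at least $1/8$, through the path that starts at $+1$ and stops immediately.

Every action has probability at least $\rho/4$. Lemma 1 gives $C\le64/\rho^4=O(H^4)$. ∎

### B.6 Proof of Theorem 2

We first construct nonempty random sets that, on a few coordinates, look as if they were often empty. Let $c=32B+1$ and $L=cB^2$.

**Lemma 5.** *For $w\in[\rho/2,1]$, there are laws $\nu_w$ on nonempty subsets of $[L]$ with the following property. On any set of at most $B$ elements, the membership pattern has the same law under $\nu_w$ as under $w\nu_1+(1-w)\delta_\emptyset$.*

*Proof.* Take the nodes $y_0=1$ and $y_k=ck^2$ for $1\le k\le B$. For every polynomial $P$ of degree at most $B$, Lagrange interpolation gives
$$P(0)=\sum_{k=0}^B\alpha_kP(y_k),\qquad\alpha_k=\prod_{i\ne k}\frac{y_i}{y_i-y_k}. \tag{3}$$
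For $k\ge1$,
$$|\alpha_k|=\frac1{ck^2-1}\cdot\frac{2(B!)^2}{(B-k)!\,(B+k)!}\le\frac2{(c-1)k^2}.$$
Let $\alpha^+$ and $\alpha^-$ be the positive and negative parts of $\alpha$, viewed as measures on the nodes. Let $Z$ be the mass of $\alpha^-$. Since $\alpha_1<0$, we have $0<Z\le4/(c-1)=\rho/2$. Taking $P=1$ shows that $\alpha^+$ has mass $1+Z$.

Put $w_0=Z/(1+Z)\le\rho/2$. By (3), the two distributions
$$\frac{\alpha^+}{1+Z}\qquad\text{and}\qquad w_0\,\frac{\alpha^-}{Z}+(1-w_0)\,\delta_0$$
have the same first $B$ moments.

Let $\nu_{w_0}$ and $\nu_1$ draw a size from $\alpha^+/(1+Z)$ and $\alpha^-/Z$, respectively, and then draw a uniform subset of that size. Under a uniform subset of size $y\in\{0,\dots,L\}$, the probability of a pattern on at most $B$ elements is a polynomial in $y$ of degree at most $B$. This proves the claim for $w_0$. Mixtures of $\nu_{w_0}$ and $\nu_1$ give every $w\in[w_0,1]$. ∎

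**Corridors.** Modify the latent MDP as follows. At a sign or pair $s$ before the final layer, go now enters a corridor of $B$ layers. Its states are $(s,y)$, where the *lane* $y\in[L]$ is initially uniform.

Inside the corridor, stop leads to out. Go keeps the lane with probability $1-1/B$ and otherwise redraws it uniformly. In the last corridor layer, go instead performs the original go transition from $s$. Wait and out persist through the added layers.

Now $H=2B(B+1)+1$ and $S\le4L+2=O(H^{3/2})$. The optimal values in layer 1 are unchanged, so Lemma 4 still applies.

For each sign or pair in each stage, extend the seed by a set of *open* lanes. Given the original seed, draw these sets independently from $\nu_w$, where $w$ is that state's rate. The view of $(s,y)$ is the view of $s$ with $y$ attached to both entries, together with a bit saying whether $y$ is open.

**Behavior policy.** The policy plays go with probability $1-1/B$ in an open lane. At wait, in the layers where entry is possible, it plays go with probability $2\rho$. Everywhere else, including closed lanes, it is uniform. This is one fixed function of the observation for both versions and all tables, so propensities carry no further information.

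**Indistinguishability.** A passage through a corridor inspects at most $B$ lanes. The probability of its transcript is the probability of the inspected membership pattern, times a factor that does not depend on the open set. By Lemma 5, the law of an episode is unchanged if each corridor uses $\nu_1$ with probability $w$ and the empty set otherwise.

Call these two choices acceptance and rejection. A rejected corridor is completed with probability $2^{-B}$. Modify the process by sending such completions to out. There are $2B$ corridors, so this changes the law in each version by at most $2B\cdot2^{-B}$.

The modified episode can be generated from the base record:

1. Replace each rejection by an independent transcript of a corridor with no open lanes.
2. Replace each acceptance by an independent transcript of a corridor drawn from $\nu_1$. If that transcript stops, replace the rest of the episode by out.

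This map commutes with the swap. By Lemma 3, the modified views and actions have the same law in both versions. As before, the rewards differ with probability at most $2^{-B}$. Lemma 4 therefore applies with $\tau=(4B+1)2^{-B}$.

**Coverage.** Fix any extended seed, and suppose that a sign or pair has probability $q$. Its corridor has at least one open lane. An episode enters that lane and stays there through the whole corridor with probability at least
$$\frac q{2L}\Big(1-\frac1B\Big)^{2B}\ge\frac q{32L}.$$
Every state of the corridor can be reached on entry, or by one redraw from the open lane. So each has probability at least $q/(32BL^2)$.

The bounds for wait, out and signs from Section B.5 still hold. Hence every pair has probability at least $\rho^2/(128L)$. Every action has probability at least $1/(2B)$. Since $L=O(B^3)$, Lemma 1 gives $C=O(B^{13})=O(H^7)$. ∎

## Appendix C: Proof for Section 5

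Split the horizon into $m=\lceil H/\ell\rceil$ blocks of length at most $\ell$. Take $\ell=1$ in the unlogged model and $\ell=\lceil\sqrt H\rceil$ in the logged model. Let $X_i$ be the first observation of block $i$, and let $Y_i$ be the reward collected in that block. All value functions vanish after the last layer. Define
$$P_i^\pi v(x)=\mathbb E^\pi[v(X_{i+1})\mid X_i=x],\qquad\mathcal T_i^\pi v(x)=\mathbb E^\pi[Y_i+v(X_{i+1})\mid X_i=x].$$
Applying (1) to the policy that switches from $\mu$ to $\pi$ at block $i$ gives
$$\mathbb E^\mu[P_i^\pi v(X_i)]\le C\,\mathbb E^\mu[v(X_{i+1})]\qquad\text{for all }v\ge0. \tag{4}$$

**Candidates and tests.** Set $\eta=\varepsilon/(19mC^4(2C^2)^m)$. A candidate $(v,\pi)$ is obtained by composing a decoder in $\Phi$ with a deterministic latent policy and a latent value table with entries in $\eta\mathbb Z\cap[0,1]$. The set $\mathcal F$ of candidates satisfies
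$$\log|\mathcal F|\le\log|\Phi|+SH\log\big(A(1+1/\eta)\big).$$
It contains a pair $(v^\star,\pi^\star)$ with $0\le V^\star-v^\star\le\eta$. Let $\mathcal G$ consist of the constant one and all indicators $\mathbf 1\{v>v'\}$, where $v$ and $v'$ are candidate value functions.

Let $I_i^\pi$ be the indicator that all actions in block $i$ agree with $\pi$. In the logged model, divide it by the product of their propensities. Then $0\le I_i^\pi\le C^\ell$, and
$$\begin{aligned}\mathcal E_i(v,\pi,g)&:=\mathbb E^\mu\big[g(X_i)\,I_i^\pi\,\big(v(X_i)-Y_i-v(X_{i+1})\big)\big]\\&=\mathbb E^\mu\big[\big(g\,c^\pi\,(v-\mathcal T_i^\pi v)\big)(X_i)\big].\end{aligned}$$
Here $c^\pi=1$ in the logged model and $c^\pi(x)=\mu(\pi(x)\mid x)$ in the unlogged model. In both cases $c^\pi\in[1/C,1]$.

Return the policy of any candidate $(v,\pi)$ whose empirical estimates satisfy
$$\widehat{\mathcal E}_i(v,\pi,g)\le2\eta\qquad\text{and}\qquad\widehat{\mathcal E}_i(v,\pi',g)\ge-2\eta$$
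for all blocks $i$, all $g\in\mathcal G$, and all candidate policies $\pi'$.

By Hoeffding's inequality and a union bound, $n=O(C^{2\ell}\eta^{-2}\log(2m|\mathcal F|/\delta))$ episodes make every estimate $\eta$-accurate with probability at least $1-\delta$. On this event $(v^\star,\pi^\star)$ passes, because $V^\star=\mathcal T_i^{\pi^\star}V^\star\ge\mathcal T_i^{\pi'}V^\star$. The selected candidate $(v,\pi)$ satisfies the population inequalities with $3\eta$ in place of $2\eta$.

**Error propagation.** Let $\Delta_i=\mathbb E^\mu|v-V^\star|(X_i)$, so that $\Delta_{m+1}=0$. Pointwise,
$$\begin{aligned}v-v^\star&\le\eta+(v-\mathcal T_i^\pi v)+P_i^\pi|v-V^\star|,\\ v^\star-v&\le(\mathcal T_i^{\pi^\star}v-v)+P_i^{\pi^\star}|v-V^\star|.\end{aligned}$$
Multiply the first line by $c^\pi\mathbf 1\{v>v^\star\}$ and the second by $c^{\pi^\star}\mathbf 1\{v^\star>v\}$. Take expectations, add, and use (4):
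$$\tfrac1C\,\mathbb E^\mu|v-v^\star|(X_i)\le7\eta+2C\Delta_{i+1}.$$
Thus $\Delta_i\le8C\eta+2C^2\Delta_{i+1}$, which gives $\Delta_i\le8C\eta(2C^2)^m$ for every $i$.

**Suboptimality.** Let $\Gamma_i=V^\star-\mathcal T_i^\pi V^\star\ge0$. We have
$$\Gamma_i=(V^\star-v)+(v-\mathcal T_i^\pi v)+P_i^\pi(v-V^\star).$$
Multiplying by $c^\pi$ and using the test $g=1$ gives $\mathbb E^\mu\Gamma_i(X_i)\le C(\Delta_i+3\eta+C\Delta_{i+1})$. By telescoping and (1),
$$J(\pi^\star)-J(\pi)=\sum_i\mathbb E^\pi\Gamma_i(X_i)\le19mC^4(2C^2)^m\eta=\varepsilon.$$
The sample size is $(2C)^{O(\ell+m)}\Lambda/\varepsilon^2$, which proves Theorem 3. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Lemma 2

Condition on $\omega$ and on the history through $x_t$. The conditional mean of $u_{t+1}(s_{t+1})$ is exactly the denominator of factor $t$ in (2). If the product so far is positive, then $u_t(s_t)>0$. That denominator is then positive, by Definition 1 and $\mu\ge1/C$.

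Hence, given $\omega$, the partial products form a martingale of mean one. The last numerator is $\mathbf 1\{s_h=z\}$. ∎

### D.2 Verification of the Examples

**Exo-free behavior.** Take $u_t(s)=\mathbb P^\mu(s_h=z\mid s_t=s)$. The product telescopes to $\mathbf 1\{s_h=z\}/\mathbb P^\mu(s_h=z)$, so (1) gives $K\le C$.

**Small diameter.** Let $p_t(s)$ be the largest probability of reaching $z$ from $s\in\mathcal S_t$. Take $u_t=1$ for $t\le h-D$ and $u_t=p_t$ afterward.

If $h>D$, the initial factor and the factors with $t<h-D$ equal one. Each later denominator is at least $p_t(s_t)/C$. Therefore $W^u\le C^D/p_{h-D}(s_{h-D})\le cC^D/p(z)$. If $h\le D$, the same calculation gives $W^u\le C^{h-1}/p(z)$.

**The instances of Theorem 1.** Section B.5 reaches each state along a latent path that does not depend on the seed and has probability at least $\rho^3/16$. Let $u_t$ indicate the states of that path. Then $W^u$ is the indicator of the path divided by its conditional probability, so $W^u\le16/\rho^3$.

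### D.3 Proof of Theorem 4

**The comparator.** Let $f^\star$ solve the regularized Bellman equations $f_h^\star=R_h+T_hV^{f^\star}_{h+1}$, and let $\bar\pi=\pi^{f^\star}$. Both depend only on the latent state. Backward induction gives $0\le f^\star\le Q^\star\le1$, so $f^\star$ is a candidate.

The policy $\bar\pi$ maximizes return minus $\lambda$ times the cumulative relative entropy to uniform actions. This penalty lies in $[0,\lambda H\log A]$. Hence $J(\bar\pi)\ge J(\pi^\star)-\varepsilon/2$.

**A correct test exists.** At layer $h$, use the true decoder and dynamics, the potentials of Definition 2, and $\zeta(z,a)=\mathbb P^{\bar\pi}(s_h=z,a_h=a)$. Call the resulting test $w_h^\star$. Only the term $z=s_h$ can be nonzero, and $\zeta(z,a)\le p(z)$, so the truncation at $KC$ has no effect.

By Lemma 2, for any function $g$,
$$\mathbb E^\mu[w_h^\star\,g(x_h,a_h)]=\sum_{z,a}\zeta(z,a)\,\mathbb E\,g(G_h(z),a)=\mathbb E^{\bar\pi}g(x_h,a_h).$$
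The second equality holds because $(s_h,a_h)$ is independent of $\omega$ under $\bar\pi$.

The observations form an MDP, so the conditional mean of $e_h^f$ given the history through $a_h$ is a function of $(x_h,a_h)$. For $f^\star$ this function is zero. Every test is determined by that history. Consequently,
$$\mathbb E^\mu[w_h^\star e_h^f]=\mathbb E^{\bar\pi}[e_h^f]\ \text{ for every }f,\qquad\mathbb E^\mu[w\,e_h^{f^\star}]=0\ \text{ for every test }w. \tag{5}$$

**Uniform convergence.** We use the following theorem of Goldberg and Jerrum (1995). If a class of sets has $d$ real parameters, and membership can be decided with $t$ arithmetic operations and comparisons, then its VC dimension is $O(dt)$.

Fix $f$, $h$ and the decoder used by a test. The function $w\,e_h^f$ is bounded by $2KC$ in absolute value. Treating $e_h^f$ as an input, it is computed with polynomially many parameters and operations. These functions therefore have pseudodimension $\mathrm{poly}(S,A,H)$.

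Both $e_h^f$ and $V_1^f$ are $2$-Lipschitz in the table $Q$ under the supremum norm. Apply uniform convergence for bounded pseudodimension, with a union bound over layers, pairs of decoders, and an $\eta/(16KC)$-net of tables. At the stated sample size, with probability at least $1-\delta$, all empirical means of $w\,e_h^f$ and $V_1^f(x_1)$ are $\eta$-accurate.

**The output policy.** On this event, $f^\star$ is kept, by (5). The selected candidate $f$ therefore satisfies
$$|\mathbb E^{\bar\pi}e_h^f|\le2\eta\ \text{ for all }h,\qquad\mathbb E\,V_1^f(x_1)\le\mathbb E\,V_1^{f^\star}(x_1)+2\eta.$$
Along every trajectory,
$$\lambda\sum_h\log\big(A\,\pi_h^f(a_h\mid x_h)\big)=\sum_he_h^f+\sum_hr_h-V_1^f(x_1).$$
Subtract this identity from the one for $f^\star$, and take expectations under $\bar\pi$:
$$\lambda\,\mathrm{KL}\big(\mathbb P^{\bar\pi}\,\|\,\mathbb P^{\pi^f}\big)=\mathbb E\,V_1^f(x_1)-\mathbb E\,V_1^{f^\star}(x_1)-\sum_h\mathbb E^{\bar\pi}e_h^f\le4H\eta.$$
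Returns lie in $[0,1]$, so Pinsker's inequality gives
$$J(\bar\pi)-J(\pi^f)\le\sqrt{2H\eta/\lambda}=\varepsilon/2.$$
Together with $J(\bar\pi)\ge J(\pi^\star)-\varepsilon/2$, this proves the theorem. ∎
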